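\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}^*}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}

\title{A Short Convergence Proof for an Inexact Proximal Newton Method in Nonconvex Composite Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of H.~Zhu's theorem that an inexact proximal Newton method for nonconvex composite problems converges with Q-order \(q\) when the KKT residual mapping is metrically \(q\)-subregular with \(q>1\). The optimality condition of the subproblem, used twice, gives the global rate \(\mathcal{O}(k^{-1/2})\). An observation of Lee and Wright then shows that the iterates are eventually constant, which implies the theorem. We also give a short second proof that avoids this degeneracy. It requires only the \(q\)-subregularity of the subdifferential, under which the order \(q\) is sharp. Neither proof needs a Lipschitz Hessian or a lower bound on the regularization parameter.
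\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the composite problem
\begin{equation}\label{eq:p}
\min_x\ \varphi(x):=f(x)+g(x),
\end{equation}
in which \(f\) is smooth but possibly nonconvex, \(g\) is convex, and the optimal value \(\varphi_*\) is finite. Stationarity is measured by the KKT residual mapping
\[
\cG(x)=x-\prox_g(x-\nabla f(x)),\qquad
\prox_g(u)=\arg\min_x\{g(x)+\tfrac12\|x-u\|^2\}.
\]
We write \(\partial\varphi=\nabla f+\partial g\) and \(\cS=\{x\in\dom g\mid 0\in\partial\varphi(x)\}\).

Proximal Newton methods replace \(f\) at each iteration by a strongly convex quadratic model. For convex \(f\), local superlinear convergence was proved by Lee, Sun and Saunders~\cite{LSS14} under strong convexity, by Yue, Zhou and So~\cite{YZS19} under the Luo--Tseng error bound, and by Mordukhovich et al.~\cite{MYZZ} under metric \(q\)-subregularity. For nonconvex \(f\), Lee and Wright~\cite{LW19} obtained a global rate and Liu et al.~\cite{LPWY} obtained local rates.

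Zhu~\cite{Z24} established both kinds of rate for one method. The main result~\cite[Th.~2]{Z24} is convergence with Q-order \(q\) when \(\dist(x,\cS)\le\kappa\|\cG(x)\|^q\) near the cluster points, for some \(q>1\). Its proof is prepared by eight lemmas. They introduce a residual mapping for the subproblem, compare the inexact solution of the subproblem with the exact one, compare the exact one with a projection onto \(\cS\), and use a cubic remainder estimate to obtain unit steps. A recursion for \(\dist(x_k,\cS)\), an induction confining the iterates to a ball, and a Cauchy estimate complete the proof. Zhu and Qian~\cite{ZQ} use a similar recursion for a block-coordinate method.

Two other works are close to ours. Lee and Wright~\cite[Sec.~1.1 and (2.13)]{LW26}, discussing~\cite{MYZZ}, point out that \(\|\cG(x)\|=\mathcal{O}(\dist(x,\cS))\), so that the above error bound can hold with \(q>1\) only in trivial situations. They go on to study \(q\le1\). The last step of our first proof is their observation. Li, Mordukhovich and J.~Zhu~\cite[Sec.~4]{LMZ} develop an abstract framework for superlinear convergence under subregularity of the subdifferential; for the proximal point method such rates go back to Luque~\cite{L84}. Our second proof belongs to this line of work, but it does not invoke the framework.

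The following hypotheses are in force throughout.

\begin{assumption}\label{as:basic}
\begin{itemize}
\item[(i)] \(g:\mathbb{R}^n\to(-\infty,+\infty]\) is proper, convex and lower semicontinuous.
\item[(ii)] On an open set \(\Omega\supseteq\dom g\), the function \(f\) is of class \(C^2\) and \(\nabla f\) is Lipschitz with constant \(L_H>0\).
\item[(iii)] The starting point \(x_0\) lies in \(\dom g\), and \(\{x\mid\varphi(x)\le\varphi(x_0)\}\) is bounded.
\end{itemize}
\end{assumption}

Our contributions are the following.
\begin{enumerate}
\item[(a)] We derive the global and local theorems of~\cite{Z24} from two short lemmas. The simplification comes from merging the model Hessian and the subproblem error into one vector \(w_k\). The subproblem residual, the exact subproblem solution and the comparison of model values are then unnecessary. Thus the argument is also shorter than the one obtained by appending the observation of~\cite{LW26} to the global analysis of~\cite{Z24}.
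\item[(b)] From the same two lemmas we prove Q-order \(q\) under the strictly weaker hypothesis that \(\partial\varphi\) is \(q\)-subregular at one cluster point. This second proof of Zhu's theorem also covers sequences that never terminate.
\item[(c)] We remove three hypotheses of~\cite[Th.~2]{Z24}: the Lipschitz continuity of \(\nabla^2f\), the continuity of \(g\), and the lower bound on the regularization parameter \(c\).
\end{enumerate}

Section~\ref{sec:main} recalls the method and contains the proofs. Section~\ref{sec:known} treats the variant without line search, and Section~\ref{sec:con} concludes.

\section{Analysis of the inexact proximal Newton method}\label{sec:main}

Besides the monotonicity of \(\partial g\) and Taylor's formula, we use two textbook facts~\cite[Ths.~6.39 and 6.42]{B17}: \(p=\prox_g(u)\) if and only if \(u-p\in\partial g(p)\), and \(\prox_g\) is nonexpansive. By the first,
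\begin{equation}\label{eq:G}
\cG(x)-\nabla f(x)\in\partial g(x-\cG(x)),\qquad x\in\Omega,
\end{equation}
and \(\cS\) is the zero set of \(\cG\). By the second, \(\cG\) is \((2+L_H)\)-Lipschitz on \(\Omega\). This gives the known estimate (cf.~\cite[Prop.~2.3]{MYZZ})
\begin{equation}\label{eq:lip}
\|\cG(x)\|\le(2+L_H)\dist(x,\cS),\qquad x\in\Omega.
\end{equation}

\subsection{The method with backtracking line search}

Algorithm~\ref{alg:ls} is the method of~\cite{Z24}. Since the results are asymptotic, we omit its stopping test, which only truncates the sequence. The matrices \(B_k\) are symmetric and positive semidefinite, with \(\|B_k\|\le M\) for all \(k\). The local analysis in~\cite{Z24} uses
\begin{equation}\label{eq:B}
B_k=\nabla^2f(x_k)+\max\{0,-\lambda_{\min}(\nabla^2f(x_k))\}I,
\end{equation}
for which one can take \(M=2L_H\).

\begin{algorithm}[ht]
\caption{Zhu's inexact proximal Newton method.}\label{alg:ls}
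\begin{algorithmic}[1]
\REQUIRE \(x_0\in\dom g\), \(0<\tau<c\), \(0<\mu_2\le\mu_1\le1\), \(\delta\in[0,1]\), \(\theta\in(0,1)\).
\FOR{\(k=0,1,\dots\)}
\STATE Put \(m_k=\min\{1,\|\cG(x_k)\|^\delta\}\), with \(0^0=1\), and \(H_k=B_k+(c+\mu_1m_k)I\).
\STATE Find \(d_k\) and \(\ve_k\) with \(\|\ve_k\|\le\frac{\mu_2}{2}m_k\|d_k\|\) and
\[
d_k=\arg\min_d\{\langle\nabla f(x_k)+\ve_k,d\rangle+\tfrac12d^\top H_kd+g(x_k+d)\}.
\]
\STATE Put \(x_{k+1}=x_k+\alpha_kd_k\), where \(\alpha_k\) is the largest \(t\in\{1,\theta,\theta^2,\dots\}\) with
\begin{equation}\label{eq:ls}
\varphi(x_k+td_k)\le\varphi(x_k)-\tfrac{\tau}{2}t\|d_k\|^2.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Set \(w_k=H_kd_k+\ve_k\) and \(\eta=3+M+c\). The optimality condition for \(d_k\) reads
\begin{equation}\label{eq:opt}
-\nabla f(x_k)-w_k\in\partial g(x_k+d_k).
\end{equation}
Since \(\|\ve_k\|\le\mu_1m_k\|d_k\|\le\|d_k\|\), we have
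\begin{equation}\label{eq:w}
\langle w_k,d_k\rangle\ge d_k^\top B_kd_k+c\|d_k\|^2\ge c\|d_k\|^2,
\qquad \|w_k\|\le(\eta-1)\|d_k\|.
\end{equation}
The proofs use nothing else about the subproblem.

\subsection{Global convergence}

The first lemma says that the step and the residual have the same size. For exact subproblem solutions, comparisons of this kind appear in Tseng and Yun~\cite{TY09}. The upper bound is~\cite[Lem.~3]{Z24}; here both bounds come from one inequality.

\begin{lemma}\label{lem:size}
For every \(k\), \(\ \frac{c}{\eta}\|d_k\|\le\|\cG(x_k)\|\le\eta\|d_k\|\).
\end{lemma}

\begin{proof}
Write \(G=\cG(x_k)\). The monotonicity of \(\partial g\), applied to \eqref{eq:G} and \eqref{eq:opt}, gives \(\langle G+w_k,G+d_k\rangle\le0\). Expanding and using \eqref{eq:w}, we get
\[
\|G\|^2+c\|d_k\|^2\le-\langle G,w_k+d_k\rangle\le\eta\|G\|\|d_k\|.
\]
Dropping either term on the left gives one of the two bounds.
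\end{proof}

The second lemma is the usual Armijo estimate.

\begin{lemma}\label{lem:step}
The line search is finite, and \(\alpha_k\ge\underline{\alpha}:=\min\{1,\theta(2c-\tau)/L_H\}\).
\end{lemma}

\begin{proof}
Let \(t\in(0,1]\). By the convexity of \(g\) and \eqref{eq:opt},
\[
g(x_k+td_k)-g(x_k)\le t\,[g(x_k+d_k)-g(x_k)]\le-t\langle\nabla f(x_k)+w_k,d_k\rangle .
\]
With \(R_k(t):=f(x_k+td_k)-f(x_k)-t\langle\nabla f(x_k),d_k\rangle\), this becomes
\begin{equation}\label{eq:desc}
\varphi(x_k+td_k)-\varphi(x_k)\le R_k(t)-t\langle w_k,d_k\rangle .
\end{equation}
The segment \([x_k,x_k+d_k]\) lies in \(\dom g\), so \(R_k(t)\le\frac{L_H}{2}t^2\|d_k\|^2\). By \eqref{eq:w}, the test \eqref{eq:ls} therefore holds whenever \(t\le(2c-\tau)/L_H\). Hence either \(\alpha_k=1\) or \(\alpha_k/\theta>(2c-\tau)/L_H\).
\end{proof}

Let \(\omega(x_0)\) be the set of cluster points of \(\{x_k\}\).

\begin{theorem}\label{th:global}
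Under Assumption~\ref{as:basic}, Algorithm~\ref{alg:ls} has the following properties.
\begin{itemize}
\item[(a)] \(d_k\to0\), \(\cG(x_k)\to0\), and
\[
\min_{0\le j\le k}\|\cG(x_j)\|\le\eta\sqrt{\frac{2(\varphi(x_0)-\varphi_*)}{\tau\underline{\alpha}\,(k+1)}} .
\]
\item[(b)] \(\{x_k\}\) is bounded, and \(\omega(x_0)\) is a nonempty compact subset of \(\cS\).
\end{itemize}
\end{theorem}

\begin{proof}
(a) Summing \eqref{eq:ls} gives \(\frac{\tau\underline{\alpha}}{2}\sum_{j\ge0}\|d_j\|^2\le\varphi(x_0)-\varphi_*\). Now apply Lemma~\ref{lem:size}.

(b) The iterates stay in a bounded level set, so \(\omega(x_0)\) is nonempty and compact. As \(\nabla f\) is Lipschitz on the convex set \(\dom g\), the values \(f(x_k)\) are bounded, and so the values \(g(x_k)\) are bounded above. By lower semicontinuity, each \(\bar x\in\omega(x_0)\) lies in \(\dom g\). Thus \(\cG\) is continuous at \(\bar x\), and \(\cG(\bar x)=0\) by (a).
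\end{proof}

\begin{remark}
The bound in~\cite[Th.~1]{Z24} has \(\theta(c-\tau)/L_H\) in place of \(\underline{\alpha}\). That number serves as a lower bound for \(\alpha_k\le1\), so it must be truncated at \(1\). After truncation it is at most \(\underline{\alpha}\), and our constant is at least as good.
\end{remark}

\subsection{Local convergence under higher-order subregularity}

Let \(\bar x\in\omega(x_0)\) and \(q>1\), and let \(\mathbb{B}(\bar x,\epsilon)\) denote the open ball. The metric \(q\)-subregularity~\cite{MO15} of \(\cG\) at \(\bar x\) provides \(\kappa,\epsilon>0\) such that
\begin{equation}\label{eq:ebG}
\dist(x,\cS)\le\kappa\|\cG(x)\|^q,\qquad x\in\mathbb{B}(\bar x,\epsilon)\cap\dom g .
\end{equation}
Zhu's theorem~\cite[Th.~2]{Z24} assumes this subregularity at every cluster point, together with Assumption~\ref{as:basic} and the choice \eqref{eq:B}. It also assumes that \(g\) is continuous, that \(\nabla^2f\) is Lipschitz near \(\omega(x_0)\), and that \(c>\mu_2(1+2L_H+\mu_1)/(2-\mu_2)\). Its conclusion is convergence with Q-order \(q\), that is,
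\begin{equation}\label{eq:order}
x_k\to\bar x\quad\text{and}\quad\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^q
\end{equation}
for some \(C\) and all large \(k\). The next theorem contains it.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:basic} hold, and let \eqref{eq:ebG} hold with \(q>1\) at some \(\bar x\in\omega(x_0)\). Then \(x_k=\bar x\) for all large \(k\). In particular, \eqref{eq:order} holds.
\end{theorem}

\begin{proof}
For infinitely many \(k\) we have \(x_k\in\mathbb{B}(\bar x,\epsilon)\). For these \(k\), \eqref{eq:lip} and \eqref{eq:ebG} give
\[
\|\cG(x_k)\|\le(2+L_H)\kappa\|\cG(x_k)\|^q .
\]
Since \(\cG(x_k)\to0\) and \(q>1\), this forces \(\cG(x_k)=0\) for some \(k\). Then \(d_k=0\) by Lemma~\ref{lem:size}, so \(x_{k+1}=x_k\), and by induction the sequence is constant from that index on. Its constant value is the cluster point \(\bar x\).
\end{proof}

This completes the proof of Zhu's theorem.

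\begin{remark}
As noted in~\cite{LW26}, condition \eqref{eq:ebG} is very restrictive. By the inequality in the proof and the continuity of \(\cG\), it makes every point of \(\dom g\) near \(\bar x\) stationary. For example, it never holds if \(g=\lambda\|\cdot\|_1\) with \(\lambda>0\) and \(f\) is real analytic and bounded below on \(\mathbb{R}^n\). Otherwise \(\nabla f\) would be a nonzero constant on an open subset of an orthant, hence everywhere, and \(f\) would be unbounded below. This applies to the \(\ell_1\)-regularized Student's \(t\)-regression tested in~\cite{Z24}.
\end{remark}

It is therefore worth having a proof that does not rest on this degeneracy. We replace \eqref{eq:ebG} by the metric \(q\)-subregularity of \(\partial\varphi\):
\begin{equation}\label{eq:ebS}
\dist(x,\cS)\le\kappa\|v\|^q,\qquad x\in\mathbb{B}(\bar x,\epsilon)\cap\dom g,\quad v\in\partial\varphi(x).
\end{equation}
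If \(v\in\partial\varphi(x)\), then \(x=\prox_g(x-\nabla f(x)+v)\), so \(\|\cG(x)\|\le\|v\|\) by nonexpansiveness. Hence \eqref{eq:ebG} implies \eqref{eq:ebS}, as observed in~\cite[Lem.~2.1]{LPWY}. The next theorem thus also contains Zhu's theorem, and its proof does not use Theorem~\ref{th:main}. The subgradient estimate and the confinement to a ball are standard devices~\cite{ABS13,LMZ}. We apply them to the step lengths, so that one monotone quantity gives both confinement and convergence.

\begin{theorem}\label{th:sub}
Let Assumption~\ref{as:basic} hold, and let \(B_k\succeq\nabla^2f(x_k)\) for all \(k\), as is the case for \eqref{eq:B}. If \eqref{eq:ebS} holds with \(q>1\) at some \(\bar x\in\omega(x_0)\), then \eqref{eq:order} holds.
\end{theorem}

\begin{proof}
\emph{Unit steps.} By Theorem~\ref{th:global}, \(d_k\to0\) and the closure of \(\{x_k\}\) is a compact subset of \(\Omega\). Since \(\nabla^2f\) is uniformly continuous near this set, Taylor's formula gives \(R_k(1)\le\frac12d_k^\top B_kd_k+o(\|d_k\|^2)\). By \eqref{eq:desc}, \eqref{eq:w} and \(B_k\succeq0\),
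\[
\varphi(x_k+d_k)-\varphi(x_k)\le-c\|d_k\|^2+o(\|d_k\|^2).
\]
As \(\tau<c\), we have \(\alpha_k=1\) for all large \(k\).

\emph{Recursion.} Lemma~\ref{lem:size} and \eqref{eq:lip} give, for all \(k\),
\begin{equation}\label{eq:dd}
\|d_k\|\le c_1\dist(x_k,\cS),\qquad c_1:=\eta(2+L_H)/c .
\end{equation}
If \(\alpha_k=1\), then \(\nabla f(x_{k+1})-\nabla f(x_k)-w_k\in\partial\varphi(x_{k+1})\) by \eqref{eq:opt}, and this vector has norm at most \((L_H+\eta)\|d_k\|\). Put \(c_2=c_1\kappa(L_H+\eta)^q\). By \eqref{eq:dd}, \eqref{eq:ebS} and \(d_k\to0\), there is \(K\) such that, for \(k\ge K\), we have \(\alpha_k=1\) and
\begin{equation}\label{eq:rec}
x_{k+1}\in\mathbb{B}(\bar x,\epsilon)\quad\Longrightarrow\quad
\|d_{k+1}\|\le c_2\|d_k\|^q\le\tfrac12\|d_k\| .
\end{equation}

\emph{Convergence.} Let \(\rho_k=\|x_k-\bar x\|+2\|d_k\|\). If \(k\ge K\) and \(\rho_k<\epsilon\), then \(x_{k+1}\in\mathbb{B}(\bar x,\epsilon)\), and \eqref{eq:rec} yields
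\[
\rho_{k+1}\le\|x_k-\bar x\|+\|d_k\|+2\|d_{k+1}\|\le\rho_k .
\]
Since \(\bar x\) is a cluster point, \(\liminf\rho_k=0\). So \(\{\rho_k\}\) is eventually nonincreasing and tends to \(0\). Thus \(x_k\to\bar x\), and for all large \(k\), by \eqref{eq:rec}, \eqref{eq:dd} and \(\bar x\in\cS\),
\[
\|x_{k+1}-\bar x\|\le\sum_{j>k}\|d_j\|\le2\|d_{k+1}\|\le2c_2\|d_k\|^q\le2c_2c_1^q\|x_k-\bar x\|^q .\qedhere
\]
\end{proof}

\begin{remark}
The order in Theorem~\ref{th:sub} is sharp. We use the usual power example; compare~\cite[Ex.~4.6]{LMZ} for \(q=2\). Take \(n=1\), \(f=0\) and \(g(x)=\frac{q}{q+1}|x|^{1+1/q}\). Then \(\cS=\{0\}\) and \(|x|=|g'(x)|^q\), so \eqref{eq:ebS} holds. Let \(B_k=0\), \(\delta=0\), \(\ve_k=0\) and \(x_0>0\), and put \(h=c+\mu_1\). Since \(R_k\equiv0\), every unit step is accepted, and \eqref{eq:opt} gives
\[
0<x_{k+1}<x_k,\qquad hx_k=hx_{k+1}+x_{k+1}^{1/q}.
\]
Hence \(x_k\to0\) and \(x_{k+1}/x_k^q\to h^q\). The sequence never terminates, so \eqref{eq:ebS} is strictly weaker than \eqref{eq:ebG}.
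\end{remark}

\section{The variant without line search when \(L_H\) is known}\label{sec:known}

The second method in~\cite{Z24} uses the matrix \(H_k+L_HI\) in the subproblem and always sets \(x_{k+1}=x_k+d_k\). It needs no separate analysis, and the following statement contains~\cite[Th.~4]{Z24}.

\begin{theorem}
For every \(c>0\) and every sequence of positive semidefinite matrices with \(\|B_k\|\le M\), Theorems~\ref{th:global}--\ref{th:sub} hold for this method, with \(\eta=3+M+L_H+c\), \(\underline{\alpha}=1\) and any \(\tau\in(0,c)\). The condition \(B_k\succeq\nabla^2f(x_k)\) is not needed.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:ls} with \(B_k+L_HI\) in place of \(B_k\). This matrix is positive semidefinite, has norm at most \(M+L_H\), and dominates \(\nabla^2f(x_k)\). By \eqref{eq:desc} and \eqref{eq:w},
\[
\varphi(x_k+d_k)-\varphi(x_k)\le\bigl(\tfrac12L_H-L_H-c\bigr)\|d_k\|^2\le-\tfrac{\tau}{2}\|d_k\|^2 .
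\]
So every unit step is accepted, and the two methods coincide.
\end{proof}

\section{Conclusions}\label{sec:con}

The global and local convergence of Zhu's method follow from the inclusion \eqref{eq:opt} and the bounds \eqref{eq:w}. Under the original hypothesis on the residual mapping, the method terminates finitely. Under the corresponding hypothesis on the subdifferential, it converges with Q-order \(q\), and this order cannot be improved. In both cases the rate comes from the subregularity hypothesis. Second derivatives play no part in the first proof, and in the second they serve only to show that unit steps are accepted.

\end{document}
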